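# The number of brickwork circuits needed to decompose an observable

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow quantum device can estimate an observable by splitting it into $K$ terms, each diagonalized by an available circuit. Every term costs a hardware configuration, and Wu et al. asked how $K$ depends on the capability of the circuits. We answer this question for ancilla-free brickwork circuits with $L\ge1$ layers of arbitrary two-qubit gates on a line of $n$ qubits, with $n$ even. The least number of circuits that decomposes every observable exactly lies between $0.96\,\kappa_L^n$ and $40\,\kappa_L^n$, for explicit algebraic numbers $\kappa_1=\sqrt5$, $\kappa_2\approx2.00855,\ldots$. Hence $\mathcal O(2^n)$ circuits suffice if and only if $L\ge\frac14\log_2n-\mathcal O(1)$. Random circuits attain the optimum. At fixed depth and for almost every observable, tailoring the gates saves only an exponentially small fraction of the terms of an exact decomposition. For large $n$ and $L\le2^{n/2}$, we also give a unit-norm observable that needs $\Omega(\kappa_L^n)$ terms even when a small constant error is allowed. Estimating it to small error $\epsilon$ with these circuits takes $\Omega(\kappa_L^n/\epsilon^2)$ copies, even adaptively.

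## I. Introduction

Many quantum experiments end by estimating $\mathrm{Tr}(\rho H)$ for a known observable $H$. When only depth-$L$ circuits $U_L(\theta)$ are available, Wu, Kong, Yan, Wei and Liu [1] proposed to find a decomposition

$$H\approx\sum_{k=1}^K U_L(\theta^{(k)})^\dagger\Lambda_kU_L(\theta^{(k)}),\tag{1}$$

with real diagonal $\Lambda_k$, and to measure the terms separately. They proved that a greedy search for (1) terminates and observed numerically that deeper circuits need fewer terms. They left open the relation between $K$ and the circuit family.

The known upper bounds come from tomography. Pauli measurements give $K\le3^n$. Mutually unbiased bases give $K\le2^n+1$ [2], and have logarithmic-depth circuits under all-to-all connectivity [3]. For a line, the closest result is due to Cho and Kim [4]. They use mutually unbiased bases on blocks of $k$ qubits, which gives $(2^k+1)^{n/k}$ bases at depth $\mathcal O(k)$. Huang, Yang and Zhou [5] study the number of settings for a list of observables and treat finite depth numerically.

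Less is known about lower bounds. Counting parameters gives about $2^n$ terms at any polynomial depth. Du et al. [6] showed that efficient fidelity estimation on a line needs depth $\Theta(\log n)$, but that result concerns copies and leaves the constant undetermined. This leaves the question: *How many terms does an observable need at a given depth, and how many can optimization save?*

In this work, we determine the answer for exact decompositions on an even-length line with arbitrary two-qubit gates. Define $\alpha,\beta>0$ by

$$15\sum_{i=1}^{L}\alpha^{-i}=1,\qquad3\sum_{i=1}^{2L-1}\beta^{-i}=1,\qquad\text{and set}\quad\gamma=\alpha/\beta,\quad\kappa_L=\sqrt\gamma.\tag{2}$$

The number of circuits needed to decompose all observables is $\Theta(\kappa_L^n)$, with constants independent of both $n$ and $L$.

| $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_L$ | 2.23607 | 2.00855 | 2.00051 | 2.00003 |

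We always have $\kappa_L>2$, and as $L\to\infty$,

$$\kappa_L^n=2^n\exp\left[\left(\tfrac{33}{32}+o(1)\right)n\,16^{-L}\right].\tag{3}$$

Thus two layers bring the base within half a percent of 2, while removing the remaining overhead takes depth $\frac14\log_2n$, up to an additive constant.

The upper bound combines an argument from the theory of secant varieties [7], a solvable family of circuits, and an explicit flow. The lower bound comes from light cones. We extend it to circuits tailored to the target, and then, for large $n$ and $L\le 2^{n/2}$, to approximate decompositions and sample complexity.

## II. Decomposition framework

Let $n=2m$ and $L\ge1$. Layer $\tau=1,\ldots,L$ of $U_L(\theta)$ applies arbitrary $U(4)$ gates to the qubit pairs $(i,i+1)$ with $i\equiv\tau\pmod 2$. Layer 1 acts first, and single-qubit gates are absorbed into the two-qubit gates. A *random circuit* has independent Haar-random gates. As in [1], $\|\cdot\|_2$ is the spectral norm.

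One circuit measures the $2^n$-dimensional real space

$$V_\theta=\{U_L(\theta)^\dagger\Lambda U_L(\theta):\Lambda\text{ real diagonal}\}.$$

Let $K_L(H)$ be the least $K$ for which (1) holds with equality. Let $K_L^{\rm all}$ be the least number of spaces $V_\theta$ that span all Hermitian matrices, that is, the least size of an informationally complete set of these bases. Clearly $K_L(H)\le K_L^{\rm all}$.

A matrix that depends analytically on a point of a connected manifold has maximal rank outside a null set. We use this fact repeatedly. In particular, $K_L^{\rm all}$ random circuits span with probability one, and the $\Lambda_k$ for any $H$ are then found by solving a linear system.

Call the qubit pair $(2j-1,2j)$ *site* $j$. The *support* of a Pauli operator is the set of sites on which it is not the identity. For $A\subseteq[1,m]$, let $\mathcal P_A$ be the real span of the $15^{|A|}$ Paulis with support $A$. Under conjugation by first-layer gates, these spaces are pairwise inequivalent irreducible representations. Every invariant subspace is therefore a sum of some of them.

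For a nonempty family $\mathcal F$ of supports, let $\Pi_{\mathcal F}$ be the orthogonal projection onto $\bigoplus_{A\in\mathcal F}\mathcal P_A$. Define

$$d(\mathcal F)=\sum_{A\in\mathcal F}15^{|A|},\qquad r(\mathcal F)=\max_\theta\dim\Pi_{\mathcal F}V_\theta,\qquad R=\max_{\mathcal F}\frac{d(\mathcal F)}{r(\mathcal F)}.$$

Here $r(\mathcal F)\ge1$, because every Pauli lies in some $V_\theta$.

**Proposition 1.** $R\le K_L^{\rm all}\le R+2^n$.

The proof adapts the stationarity lemma of Blomenhofer and Casarotti [7], which builds on work of Ådlandsvik and Nenashev, to a reducible representation.

*Proof.* Applying $\Pi_{\mathcal F}$ to a spanning family gives the lower bound.

Let $V_1,V_2,\ldots$ come from independent random circuits, and write $V_I=\sum_{i\in I}V_i$. Almost surely, $\dim V_I$ equals its maximal value $f(|I|)$ for every finite $I$. Put $a_k=f(k)-f(k-1)$. Then $\dim(V_i\cap V_I)=2^n-a_k$ whenever $|I|=k-1$ and $i\notin I$. Hence $a_k$ is nonincreasing.

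Suppose that $a_k=a_{k+1}>0$. Adding one index other than $i$ to such an $I$ leaves $V_i\cap V_I$ unchanged. Exchanging indices one at a time shows that $F_i:=V_i\cap V_I$ does not depend on $I$.

Let $W=\sum_iF_i$. For every $I$ of size $k-1$ we have $F_i\subseteq V_I$, whether or not $i\in I$. Therefore $W\subseteq V_I$, and $V_i\cap W=F_i$.

The space $W$ is a symmetric function of an i.i.d. sequence, so it is almost surely constant by the Hewitt–Savage zero–one law. Multiplying all first layers by the same fixed gates preserves the law of the sequence. Hence $W$ is invariant, and $W=\ker\Pi_{\mathcal F}$ for a family with $r(\mathcal F)=a_k>0$.

If $v\in V_i$ lies in $V_I+W=V_I$, where $|I|=k$ and $i\notin I$, then $v\in F_i\subseteq W$. So $V_1,\ldots,V_{k+1}$ are independent modulo $W$. This gives $(k+1)r(\mathcal F)\le d(\mathcal F)$, and thus $k+1\le R$.

From $k=\lfloor R\rfloor$ onward, $a_k$ therefore decreases strictly until it vanishes. Since $a_k\le2^n$, it vanishes by $k=\lfloor R\rfloor+2^n$. At that point $V_1+\cdots+V_{k-1}$ almost surely contains almost every $V_\theta$. By continuity it contains all of them, and hence every Pauli. ∎

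## III. Random-circuit decomposition of the Hamiltonian

**Proposition 2.** For every even $n$ and every $L\ge1$, we have $K_L^{\rm all}\le40\,\kappa_L^n$.

We first describe the combinatorial input. A *string* $S$ assigns two bits $s_i=(x_i,y_i)$ to each integer $i$, with finite support $\operatorname{supp}S=\{i:s_i\ne0\}$. An index $t$ is *active* if $x_t=1$ or $y_{t+L-1}=1$. Define

$$\operatorname{lit}S=\bigcup_{t\text{ active}}[t,t+L-1].$$

So an $x$-bit lights its own site and the $L-1$ sites to its right, and a $y$-bit does the same to the left. The string $S$ *serves* a set $A$ if

$$\operatorname{supp}S\subseteq A\subseteq\operatorname{lit}S.$$

A *flow* sends nonnegative amounts from sets to strings that serve them.

**Lemma 1.** There is a flow in which each $A\subseteq[1,m]$ sends $15^{|A|}$ and each string receives at most $39\gamma^m$.

The lemma is proved in Appendix B.

*Proof of Proposition 2.* We show that $r(\mathcal F)$ is at least the number of strings that serve some member of $\mathcal F$. Lemma 1 then gives $R\le39\gamma^m$. Proposition 1 finishes the proof, since $2^n\le\gamma^m=\kappa_L^n$.

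Take every gate to be $\mathrm{SWAP}\cdot e^{\mathrm i\varphi Z\otimes Z}$, each with its own angle, and absorb a final Hadamard on every qubit. This gives a diagonal circuit followed by $X$ measurements, a form also used for mutually unbiased bases [2,3].

The swaps move qubit $2i-1$ to the right and qubit $2j$ to the left. If $0\le j-i\le L-1$, these two qubits meet in layer $j-i+1$. Call such a pair an *edge*, and set the angles of all other gates to zero. In terms of the input labels, let

$$D=\prod_{\text{edges }ab}e^{\mathrm i\varphi_{ab}Z_aZ_b},\qquad X_S=\prod_{i=1}^mX_{2i-1}^{x_i}X_{2i}^{y_i}.$$

Then $V_\theta$ is spanned by the operators

$$D^\dagger X_SD=X_S\prod_{ab}e^{2\mathrm i\varphi_{ab}Z_aZ_b},\tag{4}$$

where the product runs over edges with exactly one endpoint flipped by $X_S$.

Suppose $S$ serves $A\in\mathcal F$. Each site of $A\setminus\operatorname{supp}S$ is lit, so an edge joins one of its qubits to a flipped qubit. Choose one such edge per site, give it angle $\pi/4$, and set all other angles to zero. Then (4) is, up to sign, a Pauli with support exactly $A$.

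Thus $\Pi_{\mathcal F}(D^\dagger X_SD)$ is a nonzero analytic function of the angles. For generic angles, these projections are nonzero for all such $S$ simultaneously. Every Pauli in (4) is proportional to $X_S$ times a product of $Z$'s, so different strings involve disjoint sets of Paulis. The projections are therefore linearly independent. ∎

This improves on the block construction of [4] at equal depth. Consider $2^k+1$ mutually unbiased bases on one block, measured at depth $L$ within that block. The operators $U^\dagger Z_1U$ for its end qubit are linearly independent and act on at most $L+1$ qubits, which forces $k\le2L+1$. The overhead of that construction over $2^n$ is thus $\exp[\Omega(n4^{-L}/L)]$, compared with $\mathcal O(1)\exp[\mathcal O(n16^{-L})]$ here.

## IV. Lower bound for the number of terms

**Proposition 3.** For every even $n=2m$ and every $L\ge1$, we have $K_L^{\rm all}\ge0.96\,\kappa_L^n$. Lebesgue-almost every Hermitian $H$ satisfies

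$$K_L(H)\ge\frac{\alpha^m}{1.04\,\beta^m+8nL}.\tag{5}$$

For fixed $L$ and growing $n$, almost every $H$ satisfies $K_L(H)\ge(1-e^{-\Omega(n)})K_L^{\rm all}$.

*Proof.* Let $N(k)$ count the words of length $k$ over $q$ letters with no $g$ consecutive zeros. Then $N(k)=q^k$ for $k<g$, and $N(k)=(q-1)\sum_{i=1}^gN(k-i)$ otherwise. If $z>0$ solves $(q-1)\sum_{i=1}^gz^{-i}=1$, induction gives

$$z^k\le N(k)\le(q/z)^{g-1}z^k.\tag{6}$$

Let $\mathcal F_*$ consist of the supports that meet every interval of $L$ sites in $[1,m]$. Taking $q=16$ and $g=L$ gives $d(\mathcal F_*)\ge\alpha^m$.

The space $V_\theta$ is spanned by the operators $U^\dagger Z_JU$, where $J$ ranges over sets of output qubits. The forward light cone of the sites $[j,j+L-1]$ lies in the qubit interval $[2j-L,2j+3L-3]$. Any $2L-1$ consecutive last-layer gates occupy such an interval. If $J$ misses them, then $U^\dagger Z_JU$ is trivial on $L$ consecutive sites and is killed by $\Pi_{\mathcal F_*}$.

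The last layer has either $m$ gates, or $m-1$ gates and two idle qubits. Applying (6) with $q=4$ and $g=2L-1$, together with (A1) when $L\ge2$, gives

$$r(\mathcal F_*)\le1.04\,\beta^m.\tag{7}$$

Hence $K_L^{\rm all}\ge R\ge\gamma^m/1.04$.

One circuit has at most $8nL$ real parameters. For any $\mathcal F$, the semialgebraic set $\bigcup_\theta\Pi_{\mathcal F}V_\theta$ therefore has dimension at most $r(\mathcal F)+8nL$. Sums of $K$ of its elements form a null set unless $K(r(\mathcal F)+8nL)\ge d(\mathcal F)$. So almost every $H$ obeys

$$K_L(H)\ge\frac{d(\mathcal F)}{r(\mathcal F)+8nL}.\tag{8}$$

Taking $\mathcal F=\mathcal F_*$ proves (5).

Finally, let $\mathcal F$ attain $R$. The family of all supports shows that $R\ge4^m$, so $d(\mathcal F)\ge4^m$. Sets of size at most $m/4$ contribute at most $2^m15^{m/4}<4^m$ to $d(\mathcal F)$. Hence some $A\in\mathcal F$ has $|A|>m/4$.

All $3^{|A|}$ strings with support $A$ serve it, so $r(\mathcal F)\ge3^{m/4}$ by the proof of Proposition 2. For fixed $L$, (8) now gives $K_L(H)\ge(1-e^{-\Omega(n)})R$. Since $\kappa_L>2$, we also have $K_L^{\rm all}\le R+2^n\le(1+e^{-\Omega(n)})R$. ∎

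The same count handles product measurements, the case $L=0$. Project onto the Paulis acting on at least $n-1$ qubits. This space has dimension $3^n+n3^{n-1}$, and each term contributes $2n$ angles and $n+1$ coefficients. Hence $3^{n-2}\le K_0(H)\le3^n$ for almost every $H$.

## V. Lower bound for approximation and sample complexity

The algorithms of [1] produce approximate decompositions. A dimension count alone does not limit them, but the same rate still applies in the worst case.

**Proposition 4.** There is an absolute constant $c>0$ with the following property. For all sufficiently large even $n$ and all $1\le L\le2^{n/2}$, there is a traceless Hermitian $H$ with $\|H\|_2=1$ such that:

1. Every decomposition (1) with spectral error at most $c$ has $K\ge c\,\kappa_L^n$, however large the $\Lambda_k$ are.
2. Let $0<\epsilon\le c$. Suppose a protocol applies an adaptively chosen $U_L(\theta)$ to each copy of $\rho$ and measures in the computational basis. If it estimates $\mathrm{Tr}(\rho H)$ to error $\epsilon$ with probability at least $2/3$ for every $\rho$, then it uses $T\ge c\,\kappa_L^n/\epsilon^2$ copies.

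We take $H$ to be a normalized Gaussian combination of the Paulis with support in $\mathcal F_*$. By (7), each circuit sees only a small part of their span. A count of sign patterns makes this statement uniform over all gate choices. Acharya et al. [8] similarly use a poorly observed Pauli subspace in their lower bound for single-qubit tomography. Part 2 is a two-point argument as in [1], with the largest squared diagonal entry replaced by the mean over a basis. The proof is in Appendix C.

## VI. Conclusion and discussion

For brickwork circuits with arbitrary two-qubit gates on an even-length line, $\Theta(\kappa_L^n)$ configurations are necessary and sufficient to decompose all observables. At fixed depth, random circuits are asymptotically as good as any optimizer for the exact decomposition of almost every target. Large savings in $K$ must therefore come from structure in the observable or from tolerated error. By Proposition 4, a small constant error saves at most a constant factor in the worst case.

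The upper bound has two limits. First, it does not control $\sum_k\|\Lambda_k\|_2$, so we do not claim that the sample bound in Proposition 4 is tight. Second, it uses tunable two-qubit gates. The $\Omega(\kappa_L^n)$ lower bounds also hold for Clifford gates and for the iSWAP ansatz of [1], but we have not determined whether those families reach the same rate.

## Appendix A: Estimates for the constants

For $L=1$, we have $\alpha=15$, $\beta=3$ and $\gamma=5$. For $L\ge2$,

$$15.94\le\alpha<16,\qquad3.95\le\beta<4,\qquad(4/\beta)^{2L-1}\le1.04,\qquad\gamma>4.\tag{A1}$$

Both roots increase with $L$, so their lower bounds follow from the case $L=2$. Summing the series in (2) gives

$$16-\alpha=15\alpha^{-L},\qquad4-\beta=3\beta^{1-2L}.$$

Hence $(4/\beta)^{2L-1}\le\exp[3(2L-1)\,3.95^{-2L}]\le1.04$. Similarly $(16/\alpha)^L\le1.01$. It follows that $16-\alpha<48\cdot16^{-L}\le16-4\beta$, so $\gamma>4$.

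The same identities give $\alpha/16=1-(\frac{15}{16}+o(1))16^{-L}$ and $\beta/4=1-(3+o(1))16^{-L}$. These imply (3).

## Appendix B: Proof of Lemma 1

For $L=1$, spread $15^{|A|}$ evenly over the $3^{|A|}$ strings with support $A$. Each receives at most $5^m$. From now on, let $L\ge2$.

A *gap* of a set of integers is the run of missing integers between two successive elements, possibly of length zero. A *pattern of length $k$* is a subset of $[1,k]$ that contains $1$ and $k$ and has no gap of length $L$ or more.

For $k\ge L$, let $\mathcal S_k$ be the set of strings with $\operatorname{lit}S=[1,k]$. Their active indices run from $1$ to $k-L+1$ in steps of at most $L$.

We treat one lit interval, then one pattern, and then an arbitrary set. The first step uses sequential thinning in the manner of Liggett, Schonmann and Stacey [9].

**Lemma 2.** Let $k\ge L$, and let $\lambda$ be a probability law on patterns of length $k$. Suppose that $\lambda(A\setminus\{j\})\le\lambda(A)/10$ whenever $j\in A$ and both sets are patterns of length $k$. Then $A\sim\lambda$ can be coupled with a uniform $S\in\mathcal S_k$ so that $\operatorname{supp}S\subseteq A$.

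*Proof.* Draw $S$, and decide in the order $j=1,\ldots,k$ whether $j\in A$. Given the earlier decisions, let $p_j$ be the $\lambda$-probability of omitting $j$, and let $z_j$ be the probability that $s_j=0$. The hypothesis gives $p_j\le1/11$.

We show that $z_j\ge1/11$ whenever $p_j>0$. In that case, omit $j$ with probability $p_j/z_j$ if $s_j=0$. In all other cases include it. This produces the law $\lambda$ and the required inclusion.

Given the earlier decisions, $S\in\mathcal S_k$ has weight proportional to $\prod_{i<j}g_i(s_i)$. At an omitted site, $g_i$ is the indicator of $s_i=0$. At an included site, $g_i(0)\le1$, and $g_i=1$ on nonzero values. So turning on a bit at an included site never lowers the weight, and bits at sites $\ge j$ do not affect it.

Assume $p_j>0$. Then $1<j<k$, and some site in $[j-L+1,j-1]$ is included. Put $t=j-L+1$ and $t_*=k-L+1>t$. We claim that

$$\Pr[y_j=1]\le\tfrac83\Pr[y_j=0].\tag{B1}$$

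If $t<1$, then $y_j=0$ always. Otherwise we map strings with $y_j=1$ to strings of no smaller weight with $y_j=0$.

If $t$ is included, set $(x_t,y_j)=(1,0)$. This preserves the active set and is at most two-to-one.

If $t$ is omitted, let $a<t<b$ be the nearest included sites. Then $b<j$ and $b-a\le L$. There are two cases.

- If $b>t_*$, set $y_j=0$ and $x_a=1$. The active indices $a$ and $t_*$ light everything that $t$ lit. The map is at most two-to-one.
- If $b\le t_*$, again set $y_j=0$ and $x_a=1$. If $(x_b,y_{j+1})=(0,0)$, also replace this pair by each of its other three values with share $1/3$. Now $a$ and at least one of $b$ and $t+1$ are active, and they light everything that $t$ lit. Each target receives at most $2(1+\frac13)=\frac83$ times its weight.

All new active indices lie in $[1,t_*]$, so the targets are in $\mathcal S_k$. This proves (B1), and hence $\Pr[y_j=0]\ge3/11$.

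If $j>t_*$, then $x_j=0$ always. Otherwise, on strings with $y_j=0$ and $x_j=1$, set $(x_j,y_{j+L-1})=(0,1)$. This preserves the weight and the active set and is at most two-to-one. Therefore $z_j\ge\frac13\cdot\frac3{11}=\frac1{11}$. ∎

**Lemma 3.** Let $\ell\ge L$. There is a flow in which each pattern $A$ of length $\ell$ sends $15^{|A|}$ and each string receives at most $0.55\,\gamma^{\ell+L}$. The lit set of every receiving string is itself a pattern of length $\ell$.

*Proof.* We mark some gaps of $A$ to remain unlit. The marking probabilities are chosen to reproduce the unlit gaps of a random string.

*Step 1: the unlit gaps of a string.* Start with active index 1, and take independent steps of size $i\in[1,2L-1]$ with probability $3\beta^{-i}$. Let $u_k$ be the probability of reaching $k-L+1$ using only steps of size at most $L$. Each active index has three nonzero bit assignments, so

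$$u_k=\tfrac13|\mathcal S_k|\beta^{L-k}\quad(k\ge L),\qquad u_k=0\quad(k<L).\tag{B2}$$

A step leaves an unlit gap of length $h\in[1,L-1]$ with probability $\eta_h=3\beta^{-L-h}$. Put $\eta=\sum_h\eta_h$. The first lit run has length at least $k$ with probability

$$\sigma_k=1-\eta\sum_{i<k}u_i\ge u_k.$$

For $k\ge L$, this event means that steps of size at most $L$ either reach $k-L+1$ or jump over it. We have $u_{k-a}\le(\beta/3)^au_k$, and a step exceeds $a$ with probability at most $3\beta^{-a}/(\beta-1)$. Summing over $a\ge1$ gives

$$\sigma_k\le\left(1+\frac3{2(\beta-1)}\right)u_k\le1.51\,u_k\qquad(k\ge L).\tag{B3}$$

*Step 2: the marking rule.* Generate a random set by starting at 1 and following each element by an independent gap of length $h\in[0,L-1]$, with probability $q_h=15\alpha^{-h-1}$. Empty gaps are never marked.

Define the marks recursively. Let $v_k$ be the probability that $k$ is in the set and no earlier gap is marked. In that event, mark a gap of length $h\ge1$ following $k$ with probability

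$$\pi_{k,h}=\frac{u_k\eta_h}{v_kq_h}.$$

After a marked gap, restart the position count at 1.

We check by induction that these are probabilities. If the rule is valid before $k$, then with probability $\sigma_k$ no gap following a position $i<k$ is marked. Also $v_k\ge q_0^{k-1}>0$, $v_{k-a}\le(\alpha/15)^av_k$, and $\sum_{h\ge a}q_h\le15\alpha^{-a}/(\alpha-1)$. The argument for (B3) gives

$$u_k\le\sigma_k\le\left(1+\frac{15}{14(\alpha-1)}\right)v_k\le1.072\,v_k.$$

By (A1), $\eta_h/q_h=\frac15\alpha^L\beta^{1-2L}\gamma^{h-L+1}\le0.832\cdot4^{h-L+1}$. Hence

$$\pi_{k,h}\le0.9\cdot4^{h-L+1}<1.\tag{B4}$$

*Step 3: patterns of length $\ell$.* Give each pattern $A$ the mass $15^{|A|-1}\alpha^{1-\ell}$, which is the product of $q_h$ over its gaps. Apply the marking rule with one exception: never mark a gap followed by fewer than $L$ sites of $[1,\ell]$.

The marked gaps, of lengths $h_1,\ldots,h_{p-1}$, split $[1,\ell]$ into intervals of lengths $k_1,\ldots,k_p\ge L$. The total mass of a given splitting is

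$$\tilde v_{k_p}\prod_{i<p}u_{k_i}\eta_{h_i},$$

where $\tilde v_k$ is the mass of a final unmarked interval of length $k$.

In that interval, the exception cannot affect a gap following a position $\le k-2L+1$. So $\tilde v_k\le\sigma_{k-2L+2}$. Moreover $\sigma_{i+1}\ge(1-\eta)\sigma_i$, and

$$(2L-2)\eta\le\frac{3(2L-2)\beta^{-L}}{\beta-1}\le0.131.$$

With (B3), this gives $\tilde v_k\le\sigma_k/0.869\le1.74\,u_k$.

*Step 4: assigning strings.* Given the splitting, the parts of $A$ in the $p$ intervals are independent. On each interval, the law is proportional to $15^{|A|}$ times one survival factor per gap. The factor is 1 for an empty gap, and otherwise lies in $[1-0.9\cdot4^{h-L+1},1]$.

Deleting an element merges two gaps, of lengths $h'$ and $h''$. If the result is a pattern, then $h'+h''\le L-2$. The product of their factors is then at least

$$\min\{1-0.9/4,\ (1-0.9/16)^2\}>2/3.$$

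Deletion therefore multiplies the probability by at most $\frac1{15}\cdot\frac32=\frac1{10}$.

Apply Lemma 2 on each interval and concatenate the strings. The result serves $A$. Its lit set is the union of the intervals, so it determines the splitting. By (B2), each string receives mass at most

$$1.74\prod_{i\le p}\frac{\beta^{L-k_i}}3\prod_{i<p}3\beta^{-L-h_i}=0.58\,\beta^{L-\ell}.$$

Multiply all masses by $15\alpha^{\ell-1}$. Each pattern now sends $15^{|A|}$, and each string receives at most $8.7\,\alpha^{-1}\beta^L\gamma^\ell\le0.55\,\gamma^{\ell+L}$, since $\beta<\gamma$. ∎

*Proof of Lemma 1.* First consider subsets of an interval of $M$ sites that contain both endpoints. We construct a flow in which each such set $A$ sends $15^{|A|}$ and each string receives at most $\gamma^{M+L}$.

Cut the set into *segments* at its gaps of length at least $L$. Each segment is a translated pattern. Call it *long* if its length is at least $L$, and *short* otherwise. Use Lemma 3 on long segments. Send a short segment to the single bit $x_a=1$ at its first site $a$. Take the product of these flows.

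For a segment of length $\ell$, let $\Delta$ be the distance from its start to the start of the next segment. For the last segment, set $\Delta=\ell+L$. Then $\Delta\ge\ell+L$, and the values of $\Delta$ sum to $M+L$.

A long segment delivers at most $0.55\,\gamma^\Delta$ to a given string. Short segments with given start and given $\Delta$ have length at most $\ell_0=\min(L-1,\Delta-L)$. Since $\Delta\ge2\ell_0+1$, together they deliver at most

$$15\cdot16^{\ell_0-1}\le\tfrac{15}{64}\gamma^\Delta.$$

Fix a receiving string, and cut its lit set into *clusters* at gaps of length at least $L$. Different segments have nonadjacent lit sets. A short segment gives one lit run. A long segment has no cut inside it and always ends its cluster.

So each cluster consists of $p\ge0$ short segments, forming its first $p$ lit runs, followed by at most one long segment. The number $p$ determines the starts, the values of $\Delta$, and the extent of the long segment. At most one value of $p$ leaves no long segment. After dividing by $\gamma^\Delta$ for each segment, a cluster contributes at most

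$$0.55\sum_{p\ge0}\left(\tfrac{15}{64}\right)^p+\tfrac{15}{64}<1.$$

Multiplying over clusters proves the bound $\gamma^{M+L}$.

Now let $A\subseteq[1,m]$ be arbitrary. Pad it with $L-1$ sites on each side, so that $M=m+2L-2$. Include the two outermost sites, and sum over all choices for the other padding sites. Each side has total weight $w=15\cdot16^{L-2}$. Apply the flow above and divide by $w^2$, so that $A$ sends $15^{|A|}$.

Delete the bits on the padding. If $A\ne\emptyset$, set $x_{\min A}=y_{\max A}=1$. These two bits light every site of $A$ that a deleted bit could light, so the result serves $A$.

It remains to count the padded strings that give one result.

- The two forced bits lie at the extreme nonzero sites of the result, so they account for at most 4 choices.
- All $y$-bits on the left padding vanish, since nothing is lit to the left of the first segment. This leaves at most $2^{L-1}$ choices.
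- If the last segment is long, all $x$-bits on the right padding vanish. If it is short, that padding carries a single $x$-bit and nothing else. This leaves at most $2^{L-1}+L-1\le2^L$ choices.

Since $\gamma/4\le4/\beta$, each string receives at most

$$\frac{4\cdot2^{2L-1}\gamma^{m+3L-2}}{w^2}=\frac{2^{13}}{225}\left(\frac\gamma4\right)^{3L-2}\gamma^m\le\frac{2^{13}}{225}\,1.04^{3/2}\gamma^m\le39\,\gamma^m.\qquad∎$$

## Appendix C: Proof of Proposition 4

We use three published results. Below, $C$ denotes an absolute constant that may change from line to line.

- **Sign patterns** [10]. Any $M$ real polynomials of degree at most $D$ in $v\ge2$ variables have at most $(50DM)^v$ sign patterns in $\{-,0,+\}^M$.
- **Quadratic forms** [11]. If $g$ is a standard Gaussian vector and $0\le Q\le\mathbb I$, then $\Pr[g^TQg>2\,\mathrm{Tr}\,Q+3x]\le e^{-x}$ for all $x>0$.
- **Gaussian matrices** [12]. Let $G=\sum_ig_iA_i$, with Hermitian $d\times d$ matrices $A_i$ and independent standard Gaussians $g_i$. Put $\sigma^2=\|\sum_iA_i^2\|_2$, and let $\nu^2$ be the spectral norm of the covariance matrix of the entries of $G$. Then $\mathbb E\|G\|_2\le2\sigma+C\sqrt{\nu\sigma}\,(\log d)^{3/4}$.

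*Proof.* Write $|X|^2=2^{-n}\mathrm{Tr}(X^2)$, so that the Paulis are orthonormal and $|X|\le\|X\|_2$. Let $N\ge\alpha^m-1$ be the number of nonidentity Paulis with support in $\mathcal F_*$. Identify their span with $\mathbb R^N$, and let $G=\sum_Pg_PP$ correspond to a standard Gaussian vector $g$.

For any $K\le N$ circuits, let $B$ be the matrix whose columns are the projections to $\mathbb R^N$ of all the operators $U_k^\dagger Z_JU_k$. Let $Q$ be the orthogonal projector onto its column space. By (7), $\operatorname{rank}Q\le1.04K\beta^m$. We claim that for each such $K$, with probability $1-o(1)$,

$$\sup_{\text{circuits}}|Qg|^2\le CK\beta^m.\tag{C1}$$

For $t>0$, set $Q_t=BB^T(BB^T+t^2\mathbb I)^{-1}$. Then $0\le Q_t\le Q$, and $Q_t\to Q$ as $t\to0$.

Treat $t$ and the real and imaginary parts of all gate entries as variables. There are at most $16nLK+1$ of them. Each entry of $Q_t$ has the form $p_{ab}/p_0$, where $p_0=\det(BB^T+t^2\mathbb I)>0$ and both polynomials have degree at most $2NnL$.

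Consider the at most $3N^4$ polynomials $p_{ab}-zp_0$ with $z\in N^{-2}\mathbb Z\cap[-1,1]$. They have $\exp[\mathcal O(Kn^2L)]$ sign patterns. Two matrices $Q_t$ with the same pattern differ by at most $N^{-2}$ in each entry, and hence by at most $1/N$ in spectral norm.

Choose one representative of each pattern realized by unitary gates and $t>0$. Apply the quadratic-form bound to the representatives, take a union bound, and let $t\to0$. With probability $1-o(1)$,

$$\sup_{\text{circuits}}|Qg|^2\le2.08K\beta^m+CKn^2L+|g|^2/N.$$

Since $L\le2^m$ and $\beta\ge3$, we have $n^2L=o(\beta^m)$. Also $N/2\le|g|^2\le2N$ with probability $1-o(1)$. This proves (C1).

In the Gaussian matrix bound, $\sigma^2=N\ge15^m-1$ and $\nu^2=2^n=4^m$. Thus $\|G\|_2\le C\sqrt N$ with probability at least $1/2$.

Let $K_0=\lfloor c'N/\beta^m\rfloor$ for a small absolute constant $c'>0$. Fix an outcome for which the bounds on $|g|$ and $\|G\|_2$ hold and (C1) holds for both $K=1$ and $K=K_0$. Set $H=G/\|G\|_2$. Then $|H|$ is bounded below by a positive absolute constant.

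*Part 1.* For small enough $c'$, (C1) gives $|QH|^2\le|H|^2/2$ for any $K_0$ circuits. Let $\widehat H$ be a sum of at most $K_0$ terms. Its projection to $\mathbb R^N$ lies in the range of the corresponding $Q$. Therefore

$$\|H-\widehat H\|_2\ge|H-\widehat H|\ge|(\mathbb I-Q)H|\ge|H|/\sqrt2.$$

Since $K_0=\Omega(\kappa_L^n)$, part 1 follows for small enough $c$.

*Part 2.* For one circuit $U=U_L(\theta)$, every $X\in V_\theta$ has the same inner product with $H$ as with $QH$. So the projection of $H$ onto $V_\theta$ has norm at most $|QH|$. Using (C1) with $K=1$ and $\|G\|_2^2\ge N/2$, we get

$$2^{-n}\sum_b\langle b|UHU^\dagger|b\rangle^2\le C\kappa_L^{-n}.$$

Let $a=3\epsilon/|H|^2$, which is at most 1 for small enough $c$. The states $\mathbb I/2^n$ and $(\mathbb I+aH)/2^n$ give expectation values $0$ and $3\epsilon$. For any circuit, the relative entropy of the second outcome distribution with respect to the first is at most their $\chi^2$ divergence, which is at most $Ca^2\kappa_L^{-n}$.

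By the chain rule, the two transcripts of an adaptive $T$-copy protocol have relative entropy at most $CTa^2\kappa_L^{-n}$. Successful estimation requires total variation distance at least $1/3$. Pinsker's inequality then gives $T=\Omega(\kappa_L^n/\epsilon^2)$. ∎
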